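\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ov}{ov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\post}{\mathbb{P}_{\mathrm{post}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bi}{\boldsymbol{\pi}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\title{The feasibility of multi-graph alignment:\\ a first-moment approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
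\maketitle

\begin{abstract}
Vassaux and Massouli\'e proved that the alignment of $p$ correlated Gaussian graphs on $n$ vertices has an all-or-nothing transition at $n\rho^2=\frac8p\log n$. We give a short, self-contained proof. Both halves of the theorem follow from one first-moment bound on the number of alignments that score at least as well as the true one. No second-moment method or free energy computation is needed. The proof also locates the transition within a window of constant width in $n\rho^2$, and shows that below it no single hidden permutation can be partially recovered.
\end{abstract}

\section{Introduction}

\subsection{The multi-graph alignment problem}

Suppose that we are given several noisy copies of a network, each with its vertices shuffled. To \textbf{align} them is to decide which vertices stand for the same object. This paper concerns the following \textbf{Gaussian model}.

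Fix $p\ge2$, write $[n]=\{1,\dots,n\}$, and let $E$ be the set of two-element subsets of $[n]$, on which the symmetric group $\mathcal S_n$ acts in the natural way. The edge weights $G_e=(G_e^{(1)},\dots,G_e^{(p)})$, $e\in E$, are independent centred normal vectors with covariance
\[
M=(1-\rho)I_p+\rho J_p,
\]
where $J_p$ is the all-ones matrix and $\rho=\rho_n\in[0,1]$. An \textbf{alignment} is an element of the group $\cA=\{\Id\}\times\mathcal S_n^{p-1}$. The true alignment $\bi^*$ is uniform on $\cA$ and independent of $G$. We observe the relabelled weights $Y$, defined by
\[
Y^{(i)}_{\pi_i^*(e)}=G^{(i)}_e\qquad(e\in E,\ i\in[p]).
\]
An estimator is an $\cA$-valued function of $Y$. Its quality is measured by the overlaps
\[
\ov(\bi,\bi')=\frac1n\#\{u:\pi_j(u)=\pi'_j(u)\text{ for all }j\},
\qquad
\ov_j(\bi,\bi')=\frac1n\#\{u:\pi_j(u)=\pi'_j(u)\}.
\]

\subsection{Previous works}

For $p=2$, Ganassali \cite{Gan} found the threshold $n\rho^2=4\log n$ for exact alignment. Wu, Xu and Yu \cite{WXY} showed that partial alignment fails below it, using a truncated second moment and the I-MMSE formula. Vassaux and Massouli\'e \cite{VM} established the all-or-nothing transition for every fixed $p$. This is their main theorem, restated as Theorem~\ref{thm:main} below. (They also prove a separate result on sparse Erd\H{o}s--R\'enyi graphs, which we do not discuss.)

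We know of no other proof for $p\ge3$. Even and Ganassali \cite{EG} allow $p$ to grow, but determine the thresholds only up to constant factors. Ameen and Hajek \cite{AH} obtain a short converse by revealing all but one of the correspondences and applying \cite{WXY}. This gives the constant $4/(p-1)$ in place of $8/p$, and so is sharp only for $p=2$. Wang and Hu \cite{WH} find sharp thresholds for the related problem of matching several databases, where the data sit on vertices rather than edges.

\subsection{Contributions}

Our purpose is to give a simple proof of the following result.

\begin{theorem}[Vassaux and Massouli\'e \cite{VM}]\label{thm:main}
Let $\rho_0=\sqrt{8\log n/(pn)}$ and fix $\eps>0$.
\begin{itemize}
\item If $\rho\ge(1+\eps)\rho_0$, some estimator $\hat\bi$ satisfies $\Proba(\hat\bi=\bi^*)\to1$.
\item If $\rho\le(1-\eps)\rho_0$, every estimator $\hat\bi$ satisfies $\ov(\hat\bi,\bi^*)\to0$ in probability.
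\end{itemize}
\end{theorem}

The argument gives a stronger statement at no extra cost. Set
\[
\omega=\frac{pn\rho^2}{8}-\log n=\Big(\frac{\rho^2}{\rho_0^2}-1\Big)\log n .
\]

\begin{theorem}\label{thm:window}
\leavevmode
\begin{itemize}
\item[(i)] If $\omega\to+\infty$, some estimator $\hat\bi$ satisfies $\Proba(\hat\bi=\bi^*)\to1$.
\item[(ii)] If $\omega\to-\infty$, every estimator $\hat\bi$ satisfies $\E[\ov_j(\hat\bi,\bi^*)]\to0$ for each $2\le j\le p$.
\end{itemize}
\end{theorem}

Since $\ov\le\ov_2$, Theorem~\ref{thm:window} implies Theorem~\ref{thm:main}.

Here is the idea. Give each alignment its natural quadratic score, and call it a \emph{rival} if the true score is not unusually low and the alignment scores at least as much. We show that the expected number of rivals with $k$ errors is at most $\ee^{(C-\omega)k}$, where $k$ ranges from $0$ to $(p-1)n$. Above the threshold, the truth is therefore the only rival. Below the threshold, a sample from the posterior is a rival about half the time or more, by symmetry, and its posterior mass is at most $\ee^{(p-1)\omega n+O(n)}$. The rivals that overlap with the truth are too few to carry any weight at that rate.

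For comparison, the converse in \cite{VM} computes the quenched free energy. This takes a concentration estimate uniform over all alignments, sharp tail asymptotics for quadratic forms, a second-moment computation, an inequality on spanning trees, and concentration of the log-partition function. Two more arguments pass from the ball around $\bi^*$ to all balls, and from almost exact to exact alignment. Of these steps, only the spanning-tree inequality has a counterpart here, and it is proved in a few lines (Lemma~\ref{lem:shared} and Remark~\ref{rem:tree}). Our tools are the inequalities of Markov, Chebyshev and Cauchy--Schwarz, and the moment generating function of a squared normal variable.

Several ingredients come from earlier work. The score and the reduction by adding noise are as in \cite{VM}. That one must use the correlation between scores to reach the sharp constant was observed in \cite{Gan}. We do so by removing the component along the true score, as in Berlekamp's tangential bound in coding theory \cite{Ber}. The count in Lemma~\ref{lem:count} appears, for databases, in \cite{WH}. The symmetry between the truth and a posterior sample is the Nishimori identity (see \cite{ZK}), and Lemma~\ref{lem:cs} is standard. Lemma~\ref{lem:mass} is the usual change of measure behind information-spectrum converses \cite{VH} and the planting trick \cite{AC}. Impossibility has been derived from first-moment bounds in other models, for instance in \cite{NZ,MNSSZ}. What we add is Lemma~\ref{lem:rivals}(ii), which reduces the converse to the very events used for exact alignment, and the use of Lemma~\ref{lem:shared} to bound these events at all distances from the truth at once.

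\subsection{Structure of the paper and notation}

Section~\ref{sec:bayes} reduces both halves of the theorem to counting rivals. Section~\ref{sec:gauss} carries out the count and proves Theorem~\ref{thm:window}. No result from the papers cited above is assumed.

Limits are as $n\to\infty$, and $n$ is taken large enough throughout. The constants in $O(\cdot)$ depend only on $p$. We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $\post(\bi)=\Proba(\bi^*=\bi\mid Y)$ for the posterior distribution. Alignments are composed coordinate by coordinate.

\section{Bayesian estimation by counting rivals}\label{sec:bayes}

Nothing in this section depends on the Gaussian model. Suppose that each alignment $\bi$ has a real score $T(\bi)$, computed from $Y$, and fix a level $\tau\in\R$.

\begin{definition}
An alignment $\bi$, possibly $\bi^*$ itself, is a \textbf{rival} if $T(\bi)\ge T(\bi^*)\ge\tau$.
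\end{definition}

Let $\bi'$ be a posterior sample: given $(\bi^*,Y)$, it has law $\post$. Given $Y$, the alignments $\bi^*$ and $\bi'$ are independent with the same law. Hence $(\bi^*,\bi',Y)$ and $(\bi',\bi^*,Y)$ have the same distribution.

\begin{lemma}\label{lem:rivals}
\leavevmode
\begin{itemize}
\item[(i)] If $\hat\bi$ maximises $T$, then
\[
\Proba(\hat\bi\ne\bi^*)\le\Proba(T(\bi^*)<\tau)+\E\,\#\{\text{rivals }\bi\ne\bi^*\}.
\]
\item[(ii)] For any symmetric relation $\sim$ on $\cA$ and any $\theta>0$,
\[
\tfrac12\Proba(\bi'\sim\bi^*)\le\Proba(T(\bi^*)<\tau)+\Proba(\post(\bi^*)>\theta)+\theta\,\E\,\#\{\text{rivals }\bi\sim\bi^*\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), note that $\hat\bi$ is a rival as soon as $T(\bi^*)\ge\tau$.

For (ii), the symmetry between $\bi^*$ and $\bi'$ gives
\[
\tfrac12\Proba(\bi'\sim\bi^*)\le\Proba\big(\bi'\sim\bi^*,\ T(\bi')\ge T(\bi^*)\big).
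\]
On the last event, either $T(\bi^*)<\tau$, or $\post(\bi')>\theta$, or $\bi'$ is a rival with $\bi'\sim\bi^*$ and $\post(\bi')\le\theta$. The second case has probability at most $\Proba(\post(\bi^*)>\theta)$, again by symmetry. The set of rivals is determined by $(\bi^*,Y)$, so given $(\bi^*,Y)$ the third case has probability at most $\theta\,\#\{\text{rivals }\bi\sim\bi^*\}$.
\end{proof}

A bound for the posterior sample gives a bound for every estimator.

\begin{lemma}\label{lem:cs}
For any estimator $\hat\bi$ and any $j$, we have $\big(\E[\ov_j(\hat\bi,\bi^*)]\big)^2\le\E[\ov_j(\bi',\bi^*)]$.
\end{lemma}

\begin{proof}
Let $q(u,v)=\Proba(\pi_j^*(u)=v\mid Y)$. By the Cauchy--Schwarz inequality,
\[
\big(\E[\ov_j(\hat\bi,\bi^*)]\big)^2=\Big(\E\,\frac1n\sum_u q(u,\hat\pi_j(u))\Big)^2\le\E\,\frac1n\sum_{u,v}q(u,v)^2=\E[\ov_j(\bi',\bi^*)].\qedhere
\]
\end{proof}

\section{Solving the Gaussian model}\label{sec:gauss}

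If $W$ is an independent standard normal vector and $t\in[0,1]$, then $\sqrt t\,Y+\sqrt{1-t}\,W$ is an observation with the same $\bi^*$ and correlation $t\rho$. An estimator gains nothing from the randomness of $W$, which can be frozen at a favourable value. We may therefore decrease $\rho$ when proving Theorem~\ref{thm:window}(i), and increase it when proving (ii). So we assume from now on that
\[
|\omega|\le\tfrac12\log n .
\]
In particular, $\rho$ is of order $\sqrt{\log n/n}$.

\subsection{The score}

We take
\[
T(\bi)=\sum_{e\in E}\sum_{i\ne j}Y^{(i)}_{\pi_i(e)}Y^{(j)}_{\pi_j(e)},\qquad
N=p(p-1)\binom n2,\qquad \tau=(1-\rho)\rho N .
\]
The inner sum is over ordered pairs, so $N$ is the number of terms in $T$. By the definition of $\omega$,
\begin{equation}\label{eq:scale}
\frac{\rho^2N}{4}=(p-1)(n-1)(\log n+\omega).
\end{equation}
The true score $T(\bi^*)=\sum_e\sum_{i\ne j}G_e^{(i)}G_e^{(j)}$ has mean $\rho N$. Its variance is $O(n^2)$, because the $G_e$ are independent. Since $\rho N-\tau=\rho^2N$ is of order $n\log n$, Chebyshev's inequality gives
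\begin{equation}\label{eq:typical}
\Proba(T(\bi^*)<\tau)\to0 .
\end{equation}

We write a general alignment as $\bi^*\bs$ with $\bs\in\cA$, and attach two numbers to $\bs$. Let $b_u$ be the number of distinct values among $\sigma_1(u),\dots,\sigma_p(u)$, and set
\[
K(\bs)=\sum_{u\in[n]}(b_u-1),\qquad
r(\bs)=\frac1N\#\{(e,i,j): i\ne j,\ \sigma_i(e)=\sigma_j(e)\}.
\]
We call $K(\bs)$ the \textbf{number of errors}; it vanishes only for $\bs=\Id$. The number $r(\bs)$ is the fraction of its terms that $T(\bi^*\bs)$ shares with $T(\bi^*)$. The two are linked by the function
\[
\varphi(x)=\frac{1-x}{1+x}=\frac2{1+x}-1,\qquad x\in[0,1].
\]

\subsection{Some combinatorics}

\begin{lemma}\label{lem:count}
For $k\ge0$, at most $(6p^pn)^k$ alignments $\bs$ have $K(\bs)=k$.
\end{lemma}

\begin{proof}
Assume $k\ge1$. The set $S=\{u:b_u\ge2\}$ has some size $1\le m\le\min(k,n)$. Since $\sigma_1=\Id$, every $\sigma_i$ fixes each point outside $S$, and so maps $S$ to itself. To specify $\bs$, first choose $S$. Then choose, for each $u\in S$, the pattern of equalities among $\sigma_1(u),\dots,\sigma_p(u)$, in at most $p^p$ ways. Finally choose, for each $u\in S$, the $b_u-1$ values other than $\sigma_1(u)=u$; these are $k$ values in all, each in $S$. As $\binom nm\le(3n/m)^m$, the number of choices is at most
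\[
\binom nm p^{pm}m^k\le(3p^p)^m\,n^m m^{k-m}\le(3p^pn)^k .
\]
There are at most $k\le2^k$ values of $m$.
\end{proof}

The next lemma says that an alignment with many errors shares few terms with the truth.

\begin{lemma}\label{lem:shared}
For every $\bs\in\cA$,
\[
\varphi(r(\bs))\ge\frac{n-2}{n+2}\cdot\frac{K(\bs)}{(p-1)n}.
\]
\end{lemma}

\begin{proof}
Pick two vertices $u,v\in[n]$ and a pair $i\ne j$, uniformly and independently. In this proof, $\Proba$ and $\E$ refer to these choices. Put
\[
h_u=\frac{b_u-1}{p-1}\in[0,1],\qquad h=\E h_u=\frac{K(\bs)}{(p-1)n},\qquad
s=\Proba\big(\sigma_i(u)=\sigma_j(u),\ \sigma_i(v)=\sigma_j(v)\big).
\]

\emph{Step 1: $\varphi(s)\ge h$.} Fix $u$. The values $\sigma_1(u),\dots,\sigma_p(u)$ split $[p]$ into $b=b_u$ classes, of sizes $m_1,\dots,m_b\le p-b+1$. Hence
\[
\Proba\big(\sigma_i(u)=\sigma_j(u)\mid u\big)=\frac{\sum_l m_l(m_l-1)}{p(p-1)}\le\frac{(p-b+1)(p-b)}{p(p-1)}\le\frac{p-b}{p+b-2}=\varphi(h_u),
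\]
where the second inequality holds because $(p-b+1)(p+b-2)=p(p-1)-(b-1)(b-2)$. Write $a_u=\varphi(h_u)$ and $\Delta=\frac12\E|a_u-a_v|$. Then
\[
s\le\E\min(a_u,a_v)=\E a_u-\Delta .
\]
Since $(1+a_u)(1+h_u)=2$ and $|h_u-h_v|\le1$, we also have
\[
(1+\E a_u)(1+h)=2-\operatorname{Cov}(a_u,h_u)=2-\tfrac12\E[(a_u-a_v)(h_u-h_v)]\le2+\Delta .
\]
Together these give $(1+s)(1+h)\le2+\Delta-\Delta(1+h)\le2$, that is, $\varphi(s)\ge h$.

\emph{Step 2: from $s$ to $r=r(\bs)$.} Fix $i\ne j$, and let $D$ be the set of vertices where $\sigma_i$ and $\sigma_j$ differ. At least $n|D|$ ordered pairs $(u,v)$ have a coordinate in $D$. Each of them gives an edge $e=\{u,v\}$ with $\sigma_i(e)\ne\sigma_j(e)$, unless $u=v$ or $\sigma_i^{-1}\sigma_j$ swaps $u$ and $v$. There are at most $2|D|$ exceptions, so they form a fraction at most $2/n$ of these pairs. Averaging over $(i,j)$ gives $1-r\ge(1-\frac2n)(1-s)$. This implies $1+r\le(1+\frac2n)(1+s)$, and so $\varphi(r)\ge\frac{n-2}{n+2}\,\varphi(s)$.
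\end{proof}

\subsection{The expected number of rivals}

The following estimate is used on both sides of the threshold.

\begin{proposition}\label{prop:rivals}
There is a constant $C=C(p)>0$ such that, for large $n$ and all $k\ge0$,
\[
\sum_{\bs:\,K(\bs)=k}\Proba(\bi^*\bs\text{ is a rival})\le\ee^{(C-\omega)k}.
\]
\end{proposition}

\begin{proof}
Fix $\bs$ with $K(\bs)=k$, and write $r=r(\bs)$. View $G$ as a vector indexed by $E\times[p]$. Let $A_{\bs}$ be the symmetric matrix with ones at the $N$ positions
\[
\big((\sigma_i(e),i),\,(\sigma_j(e),j)\big),\qquad e\in E,\ i\ne j,
\]
and zeros elsewhere. Then $T(\bi^*\bs)=G^TA_{\bs}G$, and $G$ has covariance $\Sigma=I+\rho A_{\Id}$. The matrices $A_{\bs}$ and $A_{\Id}$ have zero diagonal and $rN$ ones in common. They have $p-1$ ones in each row, so their operator norm is $p-1$. Therefore $B=A_{\bs}-rA_{\Id}$ satisfies
\[
\Tr(\Sigma B)=0,\qquad\|B\|_F^2=(1-r^2)N,\qquad\|B\|_{op}\le2p .
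\]
If $\bi^*\bs$ is a rival, then
\begin{equation}\label{eq:tangent}
G^TBG=T(\bi^*\bs)-rT(\bi^*)\ge(1-r)T(\bi^*)\ge(1-r)\tau .
\end{equation}

We bound the probability of \eqref{eq:tangent} by Chernoff's method. The variable $G^TBG$ has the law of $\sum_l\mu_l\xi_l^2$, where the $\xi_l$ are independent standard normal variables and the $\mu_l$ are the eigenvalues of $\Sigma^{1/2}B\Sigma^{1/2}$. As $\|\Sigma\|_{op}=1+O(\rho)$,
\[
\sum_l\mu_l=0,\qquad\sum_l\mu_l^2\le(1+O(\rho))(1-r^2)N,\qquad\max_l|\mu_l|=O(1).
\]
For $0\le t\le\rho$, the expansion $-\frac12\log(1-2x)=x+x^2+O(|x|^3)$ now gives
\[
\log\E\,\ee^{tG^TBG}=-\frac12\sum_l\log(1-2t\mu_l)\le(1+O(\rho))\,t^2(1-r^2)N .
\]
Take $t=\rho/(2(1+r))$. By \eqref{eq:tangent} and Markov's inequality,
\begin{align*}
\Proba(\bi^*\bs\text{ is a rival})
&\le\exp\Big(-t(1-r)\tau+(1+O(\rho))\,t^2(1-r^2)N\Big)\\
&=\exp\Big(-(1-O(\rho))\,\varphi(r)\,\frac{\rho^2N}4\Big)\\
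&\le\exp\big(-(1-O(\rho))\,k(\log n+\omega)\big),
\end{align*}
where the last line uses Lemma~\ref{lem:shared}, \eqref{eq:scale} and $1/n=O(\rho)$. Since $\rho\log n\to0$, this is at most $(\ee^{1-\omega}/n)^k$ for large $n$, uniformly in $\bs$. Lemma~\ref{lem:count} completes the proof, with $C=1+\log(6p^p)$.
\end{proof}

\subsection{The posterior mass of the truth}

It remains to choose $\theta$ in Lemma~\ref{lem:rivals}.

\begin{lemma}\label{lem:mass}
Let $\theta=\exp\big((p-1)\omega n+(p+1)n\big)$. Then $\Proba(\post(\bi^*)>\theta)\to0$.
\end{lemma}

\begin{proof}
Let $Q$ be the standard normal law on $\R^{E\times[p]}$, and let $L_{\bi}$ be the density with respect to $Q$ of the law of $Y$ given $\bi^*=\bi$. The average $L$ of the $L_{\bi}$ is the density of $Y$, and Bayes' formula reads
\begin{equation}\label{eq:bayes}
\post(\bi^*)=\frac{L_{\bi^*}(Y)}{(n!)^{p-1}L(Y)} .
\end{equation}
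In the denominator, $n!\ge(n/\ee)^n$ and $\Proba(L(Y)<\ee^{-n})=\int_{\{L<\ee^{-n}\}}L\,dQ\le\ee^{-n}$. In the numerator, since relabelling preserves $Q$,
\[
\log L_{\bi^*}(Y)=-\frac12\binom n2\log\det M+\frac12\sum_{e\in E}G_e^T(I_p-M^{-1})G_e .
\]
We have $\det M=(1-\rho)^{p-1}(1+(p-1)\rho)$, so $\log\det M=-\frac12p(p-1)\rho^2+O(\rho^3)$, and the first term is $\rho^2N/4+o(n)$. The summands in the second term are independent, with mean $\Tr(M-I_p)=0$ and variance $O(\rho^2)$. Their sum thus has variance $O(n\log n)=o(n^2)$. By Chebyshev's inequality and \eqref{eq:scale}, with probability tending to one,
\[
\log L_{\bi^*}(Y)\le(p-1)n(\log n+\omega)+n .
\]
Inserting these bounds in \eqref{eq:bayes} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}, and hence of Theorem~\ref{thm:main}]
Suppose that $\omega\to+\infty$, and let $\hat\bi$ maximise $T$. By Lemma~\ref{lem:rivals}(i), \eqref{eq:typical} and Proposition~\ref{prop:rivals},
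\[
\Proba(\hat\bi\ne\bi^*)\le o(1)+\sum_{k\ge1}\ee^{(C-\omega)k}\longrightarrow0 .
\]

Suppose now that $\omega\to-\infty$. Fix $j\ge2$ and $\delta\in(0,1)$, and let $\sim$ be the relation $\ov_j\ge\delta$. If $\bi^*\bs\sim\bi^*$, then $\sigma_j(u)=u=\sigma_1(u)$ for at least $\delta n$ vertices $u$. These vertices have $b_u\le p-1$, so $K(\bs)\le(p-1-\delta)n$. By Lemma~\ref{lem:rivals}(ii), \eqref{eq:typical}, Lemma~\ref{lem:mass} and Proposition~\ref{prop:rivals},
\[
\Proba\big(\ov_j(\bi',\bi^*)\ge\delta\big)\le o(1)+2\theta\sum_{0\le k\le(p-1-\delta)n}\ee^{(C-\omega)k}\le o(1)+\ee^{\delta\omega n+O(n)}\longrightarrow0 .
\]
As $\delta$ is arbitrary, $\E[\ov_j(\bi',\bi^*)]\to0$. By Lemma~\ref{lem:cs}, $\E[\ov_j(\hat\bi,\bi^*)]\to0$ for every estimator $\hat\bi$.
\end{proof}

\begin{remark}\label{rem:tree}
Step 1 of the proof of Lemma~\ref{lem:shared} applies to any random partition of $[p]$, and it also yields the spanning-tree inequality of \cite{VM}. Put weights $x_{ij}\in[0,1]$ on the complete graph on $[p]$, and let $q$ be the average of the $x_{ij}^2$. For $u$ uniform in $[0,1]$, partition $[p]$ into the $b_u$ components formed by the edges of weight greater than $u$. Then $s\ge q$. By Kruskal's algorithm, a maximum spanning tree has $p-b_u$ edges of weight greater than $u$. Its weight is therefore
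\[
\E[p-b_u]=(p-1)(1-h)\ge(p-1)(1-\varphi(q))=(p-1)\frac{2q}{1+q}.
\]
\end{remark}

\end{document}
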